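\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Hub}{\mathsf M}
\newcommand{\hi}{{\hat\imath}}
\newcommand{\Pto}{\overset{\mathbb P}{\to}}

\title{Dependent Microstructure Noise and the Exact Efficiency Bound for Integrated Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
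\maketitle

\begin{abstract}
We determine the optimal asymptotic variance for estimating integrated volatility when the microstructure noise is stationary, serially dependent and of unknown law. The strong mixing coefficients of the noise may decay with any polynomial exponent $v>1/2$; no moments, symmetry or densities are assumed. We construct an estimator that converges stably at rate $n^{1/4}$, with conditional variance $8\sigma_*\int_0^1|\sigma_t|^3\dd t$, and we estimate this variance consistently. The constant $\sigma_*^2$ is the inverse of a Fisher information rate of the noise process. It never exceeds the long-run variance, which governs existing estimators for dependent noise, and it is not determined by the marginal law and the autocovariances. A matching local asymptotic minimax bound holds at every noise law in the class. The central limit theorem allows for leverage, vanishing volatility and price jumps.
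\end{abstract}

\section{Introduction}

A standard model for high-frequency log-prices is
\begin{equation}\label{model}
Y_i=X_{i/n}+U_i,\qquad i=0,\dots,n,
\end{equation}
where the efficient price $X$ has volatility $\sigma$ and $U$ is microstructure noise. The quantity to be estimated is $\IV=\int_0^1\sigma_t^2\dd t$. For i.i.d.\ Gaussian noise with variance $\sigma_U^2$, the best rate is $n^{1/4}$ \citep{GJ} and the best asymptotic variance is
\begin{equation}\label{gauss}
8\sigma_U\int_0^1|\sigma_t|^3\dd t;
\end{equation}
see \citet{Reiss}. Under stochastic volatility and i.i.d.\ noise, \citet{AB} attain \eqref{gauss}, while \citet{JM} and \citet{CP} come close to it with locally tuned estimators.

Order splitting and inventory control make the noise serially dependent. \citet[Theorem 4.2]{LLV} treat symmetric stationary noise that has moments of all orders and is strongly mixing with polynomial exponent $v>4$. For a pre-averaging estimator with tuning constant $c$, they give a stable central limit theorem with rate $n^{1/4}$ and variance
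\begin{equation}\label{llv}
\int_0^1\bigl(2\sqrt c\,\sigma_t^2+6c^{-3/2}\sigma_U^2\bigr)^2\dd t,
\qquad \sigma_U^2=\sum_{i\in\mathbb Z}\mathbf{Cov}(U_0,U_i).
\end{equation}

This paper improves that theorem to the optimal variance. We replace the long-run variance $\sigma_U^2$ by an \emph{effective variance} $\sigma_*^2$, which measures how well a constant can be estimated through the noise by arbitrary, possibly nonlinear, statistics. Theorem~\ref{thm:clt} gives a feasible stable central limit theorem with variance
\begin{equation}\label{Gamma}
\Gamma=8\sigma_*\int_0^1|\sigma_t|^3\dd t.
\end{equation}
It holds for every $v>1/2$, without moment or symmetry conditions, and the estimator does not use the law of the noise. Theorem~\ref{thm:minimax} shows that $\Gamma$ is the exact local asymptotic minimax risk.

Several other methods reach the rate $n^{1/4}$ under dependent noise. They include the flat-top kernels of \citet{Var}, the pre-averaging estimators of \citet{JLZ} and \citet{LL}, and the quasi-likelihood estimator of \citet{DX}. Between them, these papers cover random sampling times and time-varying, shrinking or endogenous noise, which we do not. In the present model, however, they need moments of the noise, and their asymptotic variances depend on the noise only through $\sigma_U$. None falls below \eqref{gauss}. The variance \eqref{Gamma} equals \eqref{gauss} for Gaussian noise, is never larger, and can be smaller because of serial dependence alone.

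The closest precursor of our construction is \citet{MZ}, who replace block means by robust M-estimators before estimating volatility. Our block statistics must also exploit the joint law of the noise, so we select them from a dense family of functions of several consecutive observations. We aggregate them by iterating the estimator of \citet{Huber}, in the spirit of the iterated median of \citet{RB}. The flat-top kernel applied afterwards is that of \citet{BHLS}. Local bandwidth choice follows \citet{JM} and \citet{CP}, and the clipping of increments is related to the thresholding of \citet{Mancini}. The link between equivariant location estimation and Fisher information is classical for independent data \citep{PS,Stone}; see \citet{Kreiss} for adaptive estimation in ARMA models. Our lower bound uses a second-order form of the score-splitting argument behind the inequality of \citet{Stam} and \citet{Blachman}.

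Section~\ref{sec:frame} states the assumptions. Section~\ref{sec:noise} defines and estimates the effective variance. Section~\ref{sec:main} contains the estimator of $\IV$ and the two theorems. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The propositions and theorems are proved in the Appendix.

\section{Framework and Assumptions}\label{sec:frame}

We observe \eqref{model} on a filtered space $(\Omega,\F,(\F_t),\PP)$ that satisfies the usual conditions.

\begin{assumption}[Efficient price]\label{as:X}
We have
\[
X_t=X_0+\int_0^ta_s\dd s+\int_0^t\sigma_s\dd W_s+J_t,
\]
where $W$ is a Brownian motion, $a$ is progressively measurable and locally bounded, and $\sigma$ is a semimartingale. The adapted process $J$ is the sum of its jumps. Its jump measure has compensator $\nu_t(\mathrm dx)\dd t$, and $\int(|x|^r\wedge1)\nu_t(\mathrm dx)$ is locally bounded for some $r\in(0,1)$.
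\end{assumption}

The mixing coefficient of two $\sigma$-fields is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A$ in the first and $B$ in the second. Let $\alpha(i)$ be the coefficient of $\sigma(U_j:j\le0)$ and $\sigma(U_j:j\ge i)$.

\begin{assumption}[Microstructure noise]\label{as:U}
The sequence $(U_i)_{i\in\mathbb Z}$ is strictly stationary and independent of $\F_1$. For some $C_0\ge1$ and $v>1/2$, it satisfies $\alpha(i)\le C_0i^{-v}$ for all $i\ge1$.
\end{assumption}

Let $\mathcal P$ be the set of stationary laws that satisfy this bound for given $(C_0,v)$. We equip it with a metric $d$ for weak convergence of finite-dimensional distributions. The law of $U$ is denoted by $P$.

\begin{remark}[Scope]
These assumptions include the setting of \citet[Theorem 4.2]{LLV}, in which price and noise live on a product space, $J=0$ and $\sigma$ is continuous. They also allow discrete noise, non-summable autocovariances and infinite variance. \citet{DS} report transaction data in which the noise variance appears to be infinite.
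\end{remark}

\section{Estimation of the Effective Variance of Noise}\label{sec:noise}

This section collects the facts about location estimation that the main theorems need.

\subsection{The effective variance}

Write $U_{1:m}=(U_1,\dots,U_m)$ and $\one=(1,\dots,1)$. A Borel function $T:\R^m\to\R$ is \emph{equivariant} if $T(u+c\one)=T(u)+c$ for all $u$ and $c$. Define
\begin{equation}\label{sigstar}
R_m(\tau)=\inf_{T\text{ equivariant}}\E\bigl[mT(U_{1:m})^2\wedge\tau^2\bigr],\qquad
\sigma_*^2=\sigma_*^2(P)=\lim_{\tau\to\infty}\liminf_{m\to\infty}R_m(\tau).
\end{equation}
If the autocovariances are absolutely summable, the centered sample mean shows that $\sigma_*\le\sigma_U$.

For a random variable $\xi$, put $\Var_\tau(\xi)=\inf_c\E[(\xi-c)^2\wedge\tau^2]$. Lipschitz constants of statistics refer to the maximum norm. Let $\psi_\tau(x)=(-\tau)\vee(x\wedge\tau)$, and let
\[
\Hub_\tau(x_1,\dots,x_k)=\inf\Bigl\{t:\sum_{l=1}^k\psi_\tau(x_l-t)\le0\Bigr\}
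\]
be Huber's estimator. It is equivariant and nondecreasing in each argument, hence $1$-Lipschitz.

\begin{proposition}\label{prop:dict}
For every $P\in\mathcal P$, $\sigma_*$ is finite, and $\liminf$ may be replaced by $\limsup$ in \eqref{sigstar}. Moreover, there are equivariant $i$-Lipschitz functions $T_{i,m}:\R^m\to\R$, $i,m\ge1$, not depending on $P$, $C_0$ or $v$, with the following property. For every $P\in\mathcal P$ and $s>\sigma_*(P)$ there are integers $i,\bar m$ and a neighborhood of $P$ in $\mathcal P$ such that, under every law in this neighborhood,
\begin{equation}\label{dict}
\Var_{\log^2m}\bigl(\sqrt m\,T_{i,m}(U_{1:m})\bigr)\le s^2\qquad\text{for all }m\ge\bar m.
\end{equation}
In particular, $\sigma_*$ is upper semicontinuous on $\mathcal P$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:dict}, where the $T_{i,m}$ are constructed.\end{proof}

Let $(Z_i)$ be i.i.d.\ standard normal and independent of $U$. For $\epsilon>0$, let $\I_m(\epsilon)$ be the Fisher information about $t\in\R$ in $U_{1:m}+\epsilon Z_{1:m}+t\one$. It satisfies $0<\I_m(\epsilon)\le m/\epsilon^2$.

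\begin{proposition}\label{prop:fisher}
Under Assumption~\ref{as:U},
\[
\sigma_*^2\le\liminf_{m\to\infty}\frac m{\I_m(\epsilon)}\quad\text{for every }\epsilon>0,
\qquad\text{and}\qquad
\sigma_*^2=\lim_{\epsilon\downarrow0}\limsup_{m\to\infty}\frac m{\I_m(\epsilon)}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:fisher}.\end{proof}

\subsection{A consistent estimator}

Fix a number $\eta$ with
\begin{equation}\label{eta}
0<\eta<\min(2v-1,\,1-r)/40.
\end{equation}
This is the only way in which $v$ and $r$ enter the procedure. Suppressing the index $n$, set
\begin{equation}\label{tuning}
\lambda=\lceil\log n\rceil,\quad k=\lceil n^\eta\rceil,\quad m=\lfloor n^{1/2-3\eta}\rfloor,\quad g=\lceil m/\lambda\rceil,\quad \ell=k(m+g).
\end{equation}
The $j$-th \emph{block} is $Y_{[j]}=(Y_{j\ell+1},\dots,Y_{(j+1)\ell})$, for $0\le j\le N:=\lfloor n/\ell\rfloor-1$. We split a vector $u\in\R^\ell$ into $k$ \emph{cells} of length $m$, each followed by an unused gap of length $g$. Let $\xi_{i,l}(u)$ be the value of $\sqrt m\,T_{i,m}$ on the $l$-th cell. Block $0$ is used to select a statistic:
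\[
\hat s_i^2=\inf_c\frac1k\sum_{l=1}^k\bigl[(\xi_{i,l}(Y_{[0]})-c)^2\wedge\lambda^2\bigr],\qquad
\hi=\mathop{\rm argmin}_{i\le\lambda}\hat s_i^2,\qquad
\hat\sigma_*^2=\hat s_\hi^2+\frac1\lambda.
\]
Ties go to the smallest index.

\begin{proposition}\label{prop:select}
Under Assumptions~\ref{as:X} and~\ref{as:U} and condition \eqref{eta}, $\hat\sigma_*\Pto\sigma_*$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

\section{Nonlinear Pre-Averaging with Dependent Noise}\label{sec:main}

\subsection{Setup and notation}

Put $H=\sqrt n/\ell$ and $h=\lambda/\sqrt m$. The pre-averaged prices and their clipped increments are
\[
\bar Y_j=\Phi_\hi(Y_{[j]}),\qquad D_j=\psi_{3h}(\bar Y_j-\bar Y_{j-1}),\qquad\text{where }
\Phi_i(u)=m^{-1/2}\Hub_\lambda\bigl(\xi_{i,1}(u),\dots,\xi_{i,k}(u)\bigr).
\]
For $i\le\lambda$, the function $\Phi_i$ is equivariant and $\lambda$-Lipschitz.

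Divide $\{2,\dots,N\}$ into consecutive \emph{bins} $B_1,\dots,B_\lambda$ whose sizes differ by at most one. With $K(x)=(1+x)e^{-x}$, define
\[
Q_b(\theta)=\sum_{j\in B_b}D_j^2+2\sum_{i,j\in B_b,\ i<j}K\Bigl(\frac{j-i-1}{\theta H}\Bigr)D_iD_j.
\]
The spot variance on a bin is estimated from the preceding bin: $\hat c_1=1$, and $\hat c_b$ is the point of $[\lambda^{-1/2},\lambda]$ nearest to $\lambda Q_{b-1}(1)$ for $b\ge2$. Our estimators of $\IV$ and $\Gamma$ are
\begin{equation}\label{estimator}
\widehat\IV_n=\sum_{b=1}^\lambda Q_b\bigl(\hat\sigma_*/\sqrt{\hat c_b}\bigr),\qquad
\widehat\Gamma_n=\frac{8\hat\sigma_*}\lambda\sum_{b=1}^\lambda\hat c_b^{3/2}.
\end{equation}

\subsection{Asymptotic theory: The central limit theorem}

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:X} and~\ref{as:U} and condition \eqref{eta} hold. Then, $\F$-stably in law,
\[
n^{1/4}\bigl(\widehat\IV_n-\IV\bigr)\longrightarrow\sqrt\Gamma\,\mathcal Z,\qquad
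\Gamma=8\sigma_*\int_0^1|\sigma_t|^3\dd t,
\]
where $\mathcal Z$ is standard normal and independent of $\F$. Furthermore $\widehat\Gamma_n\Pto\Gamma$. Hence $n^{1/4}\widehat\Gamma_n^{-1/2}(\widehat\IV_n-\IV)$ converges stably to $\mathcal Z$ on the event $\{\Gamma>0\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:clt}.\end{proof}

\begin{remark}[Size of the gain]
Minimizing the integrand in \eqref{llv} over $c$ gives $\frac{64}3\sigma_U|\sigma_t|^3$. The ratio of $\Gamma$ to \eqref{llv} is therefore at most $\frac38\sigma_*/\sigma_U$, whatever the value of $c$. Its ratio to \eqref{gauss} is $\sigma_*/\sigma_U$. If $\sigma_*=0$, the theorem says that the error is $o_p(n^{-1/4})$.
\end{remark}

\begin{remark}[The role of $v>1/2$]
Mixing allows the noise to spoil a whole block with probability about $n^{-v/2}$. There are about $n^{1/2}$ blocks, and clipping limits the effect of each to about $n^{-1/2}$. The total effect is thus about $n^{-v/2}$, which is negligible for $v>1/2$. Lemma~\ref{lem:remove} makes this precise.
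\end{remark}

\subsection{Asymptotic theory: Efficiency}

Consider the submodel $X_t=\int_0^t\sigma_s\dd W_s$ with deterministic volatility. Fix $P\in\mathcal P$ and a strictly positive Lipschitz function $\sigma$, and let $\Gamma$ be given by \eqref{Gamma}. Let $\mathcal N_\delta$ consist of the pairs $(\sigma',P')$ such that $P'\in\mathcal P$, $d(P',P)\le\delta$, and both the supremum norm and the Lipschitz constant of $\sigma'-\sigma$ are at most $\delta$. For an estimator $S_n$ based on $Y_0,\dots,Y_n$, define
\[
\mathcal R_n(S_n;\delta,c)=\sup_{(\sigma',P')\in\mathcal N_\delta}
\E_{\sigma',P'}\Bigl[\sqrt n\Bigl(S_n-\int_0^1(\sigma'_t)^2\dd t\Bigr)^2\wedge c\Bigr].
\]

\begin{theorem}\label{thm:minimax}
For every $P\in\mathcal P$ and every $\delta>0$,
\begin{equation}\label{lower}
\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{S_n}\mathcal R_n(S_n;\delta,c)\ge\Gamma.
\end{equation}
Under \eqref{eta}, the estimator \eqref{estimator} attains this bound:
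\begin{equation}\label{upper}
\lim_{\delta\downarrow0}\lim_{c\to\infty}\limsup_{n\to\infty}\mathcal R_n(\widehat\IV_n;\delta,c)=\Gamma.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

The neighborhood of $P$ cannot be omitted from \eqref{lower}; see Section~\ref{sec:sticky}.

\section{Examples}\label{sec:ex}

\subsection{Gaussian noise}

Let $U$ be Gaussian with absolutely summable autocovariances, and let $\Sigma_m$ be the covariance matrix of $U_{1:m}$. Then $\I_m(\epsilon)=\one^\top(\Sigma_m+\epsilon^2\mathrm{Id})^{-1}\one$, and $\Sigma_m\one-\sigma_U^2\one$ has Euclidean norm $o(\sqrt m)$. Thus $m/\I_m(\epsilon)\to\sigma_U^2+\epsilon^2$, and Proposition~\ref{prop:fisher} gives $\sigma_*=\sigma_U$.

\subsection{Autoregressive noise}

Let $U_i=\rho U_{i-1}+\xi_i$ with $|\rho|<1$, where the innovations are i.i.d.\ Laplace or Cauchy with location information $\I_\xi$. The process mixes geometrically \citep{PT}. The variables $(U_i-\rho U_{i-1})/(1-\rho)$ are i.i.d.\ and equivariant. An efficient equivariant location estimator applied to them gives $\sigma_*^{-2}\ge(1-\rho)^2\I_\xi$. Conversely, $\I_m(\epsilon)\le\I_\xi+(m-1)(1-\rho)^2\I_\xi$. Hence $\sigma_*^{-2}=(1-\rho)^2\I_\xi$.

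For Laplace innovations $\sigma_*^2=\sigma_U^2/2$, so $\Gamma$ is smaller than \eqref{gauss} by the factor $\sqrt2$. For standard Cauchy innovations $\sigma_*^2=2/(1-\rho)^2$, although the noise has no mean.

\subsection{Two effects of serial dependence}\label{sec:sticky}

Let $(G_i)$ be the stationary chain that keeps its value with probability $1/2$ and otherwise draws a new $\mathcal N(0,1)$ value. It mixes geometrically.

First let $U_i=\pm G_i$ with independent fair signs. This noise has the same marginal law and autocovariances as Gaussian white noise, for which $\sigma_*=1$. However, the midpoints $(U_i+U_{i+1})/2$ have a symmetric law with an atom at zero. By the ergodic theorem, their sample median equals zero with probability tending to one. Thus $\sigma_*=0$, and $\widehat\IV_n$ converges faster than $n^{-1/4}$.

Next let $U=G$, so that $\sigma_U^2=3$. Averaging the distinct values gives $\sigma_*^2\le2$. Revealing the renewal times gives $\I_m(\epsilon)\le(m+1)/2$, so $\sigma_*^2=2$. Yet about half of the returns contain no noise. In the submodel of Theorem~\ref{thm:minimax}, twice the sum of those squared returns that are below $n^{-1}\log^2n$ therefore estimates $\IV$ with error $O_p(n^{-1/2}\log^3n)$. So no lower bound of order $n^{-1/4}$ holds at this single law. By \eqref{lower}, the improvement cannot persist on any neighborhood of it.

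\section{Conclusion}\label{sec:concl}

For stationary noise of unknown law with mixing exponent $v>1/2$, the efficiency bound for integrated volatility is $8\sigma_*\int_0^1|\sigma_t|^3\dd t$. One estimator attains it at every such law and comes with a feasible central limit theorem. The results are asymptotic. The search over the statistics $T_{i,m}$ and the tuning in \eqref{tuning} are designed for the proofs, and we make no claim about finite sample performance.

\appendix
\section*{Appendix}

Constants $C$ may change between occurrences. We assume $v\le1$, which loses no generality and does not affect \eqref{eta}. Four standard tools are used.

\emph{Mixing.} If $\xi$ and $\xi'$ are measurable with respect to $\sigma$-fields $\mathcal A$ and $\mathcal A'$ with mixing coefficient $\alpha$, then
\begin{equation}\label{mix}\tag{T1}
\begin{gathered}
|\mathbf{Cov}(\xi,\xi')|\le\min\bigl(4\alpha\|\xi\|_\infty\|\xi'\|_\infty,\ 8\sqrt\alpha\,\|\xi\|_4\|\xi'\|_4\bigr),\\
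\|\E[\xi|\mathcal A']-\E\xi\|_1\le4\alpha\|\xi\|_\infty.
\end{gathered}
\end{equation}
The first line is in \citet[Appendix III]{HH}, and the second follows by duality. By Fubini's theorem, $\alpha$ does not increase when each $\sigma$-field is enlarged by its own independent randomization.

\emph{The van Trees inequality} \citep{GL}. Suppose the densities of a model are absolutely continuous in $\vartheta\in[-A,A]$, with Fisher information at most $\I$. Under the prior density $A^{-1}\cos^2(\pi\vartheta/(2A))$, every estimator satisfies
\begin{equation}\label{vt}\tag{T2}
\E(\hat\vartheta-\vartheta)^2\ge(\I+\pi^2/A^2)^{-1}.
\end{equation}

\emph{Gaussian smoothing.} Let $f$ be the density of $V=U_{1:m}+\epsilon Z_{1:m}$, let $e$ be a unit vector, and let $\mathrm{He}_q$ be the $q$-th Hermite polynomial. Differentiation under the integral gives
\begin{equation}\label{herm}\tag{T3}
(\partial_e^qf/f)(V)=(-\epsilon)^{-q}\,\E[\mathrm{He}_q(e^\top Z_{1:m})\,|\,V].
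\end{equation}

\emph{Localization.} Every semimartingale started at zero is prelocally the sum of a square-integrable martingale and a process of square-integrable variation \citep[Chapter IV]{Protter}. After stopping and clipping, we may thus assume that $a$ and $\sigma$ are bounded and that
\begin{equation}\label{loc}\tag{T4}
\E(\sigma_t-\sigma_s)^2\le F(t)-F(s),\qquad 0\le s\le t\le1,
\end{equation}
for a bounded nondecreasing function $F$. Assumption~\ref{as:X} also gives $\sum_{s\le1}|J_s-J_{s-}|^r<\infty$ almost surely, and $\sum_{s\le t}|J_s-J_{s-}|=O_p(t)$ as $t\to0$.

In Appendices~\ref{app:dict} and~\ref{app:fisher}, the letters $k,m,g$ are not tied to \eqref{tuning}.

\section{Proof of Proposition~\ref{prop:dict}}\label{app:dict}

\begin{lemma}\label{lem:huber}
Let $\xi_1,\dots,\xi_k$ be identically distributed. Suppose that, for every $l$, the mixing coefficient of $(\xi_1,\dots,\xi_l)$ and $(\xi_{l+1},\dots,\xi_k)$ is at most $\alpha$. Let $\tau\ge64$ and $V:=\Var_\tau(\xi_1)\le\tau$, and put $\Hub=\Hub_\tau(\xi_1,\dots,\xi_k)$. Then there are a number $c$ and an event $E$ such that $|\Hub-c|\le\tau/4$ on $E$ and, for every integer $q\ge1$,
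\[
\PP(E^c)\le C_q\tau^{2q}(k^{-q}+\alpha),\qquad
k\,\E[(\Hub-c)^2;E]\le(1+C\tau^{-1/2})V+Ck\tau^2\alpha.
\]
The constant $C$ is absolute, and $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_\tau$. Since $V<\tau^2$, the infimum defining $V$ is attained, and we translate so that $\E\psi(\xi_1)^2=V$. Then $p:=\PP(|\xi_1|>\tau/2)\le4/\tau$. On $[-\tau/2,\tau/2]$ the function $t\mapsto\E\psi(\xi_1-t)$ has slope at most $-(1-p)$. It therefore has a zero $c$ with $|c|\le2\sqrt V\le\tau/4$. Since
\[
|\psi(\xi_1-c)-\psi(\xi_1)+c|\le|c|\,1_{\{|\xi_1|>\tau/2\}},
\]
the centered variable $\psi(\xi_1-c)$ has standard deviation at most $\sqrt V(1+4\tau^{-1/2})$.

Let $\bar\psi=k^{-1}\sum_l\psi(\xi_l-c)$. Let $E$ be the event that $|\bar\psi|\le\tau/8$ and that at most $5k/\tau$ of the $|\xi_l|$ exceed $\tau/2$. On $E$, the function $t\mapsto k^{-1}\sum_l\psi(\xi_l-t)$ has slope at most $-(1-5/\tau)$ on $[c-\tau/4,c+\tau/4]$. Hence $|\Hub-c|\le|\bar\psi|/(1-5/\tau)<\tau/4$ on $E$. The second-moment bound follows, because \eqref{mix} gives $k\E\bar\psi^2\le\E\psi(\xi_1-c)^2+4k\tau^2\alpha$.

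Finally, let $\chi_l$ be a centered function of $\xi_l$ with $|\chi_l|\le1$, and expand $\E(k^{-1}\sum_l\chi_l)^{2q}$. A product in which some index occurs exactly once has expectation at most $8\alpha$ in absolute value: apply \eqref{mix} on both sides of that index. There are at most $C_qk^q$ other products. The moment is thus at most $C_q(k^{-q}+\alpha)$. Markov's inequality, applied to the two averages that define $E$, bounds $\PP(E^c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dict}]
\emph{(i) Construction.} For each $m\ge2$, choose a countable set of compactly supported Lipschitz functions $f$ that contains $0$ and is uniformly dense in $C_c(\R^{m-1})$. Let $\mathcal T_m$ be the set of statistics $u_1+f(u_2-u_1,\dots,u_m-u_1)$. Every equivariant statistic has this form with a Borel function $f$. Under any law, it is therefore a limit in probability of members of $\mathcal T_m$.

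A \emph{seed} consists of integers $m_0\ge\tau_0\ge64$, a rational $s_0>0$ and a statistic $T^{[m_0]}\in\mathcal T_{m_0}$. Given a seed, put
\[
\tau_j=2^j\tau_0,\qquad g_j=\lceil m_j/\tau_j\rceil,\qquad m_{j+1}=\tau_j^5(m_j+g_j).
\]
For $m_{j+1}\le m<m_{j+2}$ with $j\ge0$, define $T^{[m]}$ recursively as follows. Take $k=\lfloor m/(m_j+g_j)\rfloor$ cells of length $m_j$ separated by gaps $g_j$, evaluate $T^{[m_j]}$ on each, and apply $\Hub_{s_0\tau_j/\sqrt{m_j}}$ to these $k$ values. For the finitely many remaining $m$, let $T^{[m]}(u)=u_1$.

All the $T^{[m]}$ are equivariant, with Lipschitz constant at most that of $T^{[m_0]}$. List the seeds, with repetitions, so that the $i$-th has Lipschitz constant at most $i$. Let $T_{i,m}$ be the statistic $T^{[m]}$ of the $i$-th seed.

\emph{(ii) The recursion.} Put $V_j=\Var_{\tau_j}(\sqrt{m_j}\,T^{[m_j]}/s_0)$, with all statistics evaluated on the noise. Suppose that
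\begin{equation}\label{seed}
m_0\ge C_0^2\tau_0^{29},\qquad \E\bigl[m_0(T^{[m_0]}/s_0)^2\wedge\tau_0^2\bigr]<1.
\end{equation}
Since $m_{j+1}/m_j\ge2^{30}$, we have $m_j\ge C_0^2\tau_j^{29}$ for all $j$, and so $\alpha(g_j)\le\tau_j^{-14}$. For $m_{j+1}\le m<m_{j+2}$, we also have $\tau_j^5\le k\le\tau_j^{11}$ and $1\le m/(km_j)\le1+C/\tau_j$. If $V_j\le\tau_j$, Lemma~\ref{lem:huber} with $q=1$ gives
\begin{align*}
\Var_{\tau_{j+1}}\bigl(\sqrt m\,T^{[m]}/s_0\bigr)
&\le\frac m{km_j}\Bigl[(1+C\tau_j^{-1/2})V_j+Ck\tau_j^2\alpha(g_j)+C\tau_j^4\bigl(k^{-1}+\alpha(g_j)\bigr)\Bigr]\\
&\le(1+C\tau_j^{-1/2})(V_j\vee1).
\end{align*}
The product $\Pi(\tau_0)=\prod_{j\ge0}(1+C\tau_j^{-1/2})$ tends to $1$ as $\tau_0\to\infty$. If $\Pi(\tau_0)\le2$, induction shows that the left-hand side is always at most $\Pi(\tau_0)$. Since $\log m_j=O(j^2)$, we have $s_0\tau_{j+1}\ge\log^2m$ for all $m\ge\bar m$, where $\bar m$ depends only on the seed. Therefore
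\begin{equation}\label{seedout}
\Var_{\log^2m}\bigl(\sqrt m\,T^{[m]}\bigr)\le s_0^2\,\Pi(\tau_0),\qquad m\ge\bar m.
\end{equation}
This implies $\limsup_mR_m(\tau)\le s_0^2\Pi(\tau_0)$ for every $\tau$.

\emph{(iii) Choice of the seed.} With $T^{[m_0]}(u)=u_1$, condition \eqref{seed} holds if we take first $m_0$ and then $s_0$ large. Hence $\sigma_*<\infty$.

Now let $s>\sigma_*$. Choose a rational $s_0\in(\sigma_*,s)$, and then $\tau_0$ with $\Pi(\tau_0)\le2\wedge(s/s_0)^2$. Since $\liminf_mR_m(s_0\tau_0)\le\sigma_*^2<s_0^2$, some $m_0$ and some equivariant statistic satisfy \eqref{seed}. By bounded convergence, so does a member of $\mathcal T_{m_0}$. For this member the integrand in \eqref{seed} is bounded and continuous, so \eqref{seed} holds on a neighborhood of $P$. All the claims now follow from \eqref{seedout}.
\end{proof}

\section{Proof of Proposition~\ref{prop:fisher}}\label{app:fisher}

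\begin{proof}
Fix $\epsilon$ and put $\iota_m=\I_m(\epsilon)/m$. For the first claim, it suffices to show that $\sigma_*^2\le1/\iota$ whenever $\iota_m\to\iota>0$ along a subsequence.

Take $e=\one/\sqrt m$ and $f$ as in \eqref{herm}, and let $\phi=-\partial_e\log f$. Then $\E\phi(V)=0$ and $\E\phi(V)^2=\E\partial_e\phi(V)=\iota_m$. The functions $\phi$, $\partial_e\phi$ and $\partial_e^2\phi$ are polynomials in the ratios \eqref{herm}, so each of their moments is bounded uniformly in $m$. Shifting $Z$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{shift}
\E|\partial_e^2\phi(V-te)|\le Ce^{t^2/(2\epsilon^2)}.
\end{equation}

Let $k=\lceil\log m\rceil$, $g=\lceil\sqrt m\rceil$ and $M=k(m+g)$. Let $V^{(1)},\dots,V^{(k)}$ be cells of $U_{1:M}+\epsilon Z_{1:M}$ of length $m$, separated by gaps $g$. By Proposition~\ref{prop:dict}, there is an equivariant $\tilde T=\tilde T(U_{1:M})$ with $\tilde t:=\sqrt m\,\tilde T=O_p(k^{-1/2})$. Define the one-step statistic
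\[
T=\tilde T+\frac1{k\iota_m\sqrt m}\sum_{l=1}^k\phi\bigl(V^{(l)}-\tilde te\bigr).
\]
Since $k\sqrt{\alpha(g)}\to0$, \eqref{mix} gives
\[
\frac1k\sum_l\partial_e\phi(V^{(l)})=\iota_m+o_p(1),\qquad
\E\Bigl(k^{-1/2}\sum_l\phi(V^{(l)})\Bigr)^2=\iota_m+o(1).
\]
On $\{|\tilde t|\le k^{-1/4}\}$, the first-order Taylor remainder of $k^{-1}\sum_l\phi(V^{(l)}-\tilde te)$ is at most
\[
|\tilde t|\int_{|t|\le k^{-1/4}}\frac1k\sum_l|\partial_e^2\phi(V^{(l)}-te)|\dd t,
\]
which is $o_p(k^{-1/2})$ by \eqref{shift}. Hence $\sqrt M\,T=\iota_m^{-1}k^{-1/2}\sum_l\phi(V^{(l)})+o_p(1)$, and $\E[MT^2\wedge\tau^2]\le1/\iota+o(1)$ for every $\tau$. For each fixed value of $Z$, the statistic $T$ is equivariant in $U_{1:M}$. Thus $R_M(\tau)\le1/\iota+o(1)$, which proves the first claim.

Let $P_\epsilon\in\mathcal P$ be the law of $U+\epsilon Z$. An equivariant statistic has constant risk as an estimator of a shift $\vartheta/\sqrt m$. Project the corresponding estimator of $\vartheta$ onto $[-\tau/2,\tau/2]$ and apply \eqref{vt}. This gives $R_m(\tau)\ge(\iota_m+4\pi^2/\tau^2)^{-1}$ under $P_\epsilon$. By the first claim and the $\limsup$ form of \eqref{sigstar},
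\[
\sigma_*^2(P)\le\limsup_m\iota_m^{-1}\le\sigma_*^2(P_\epsilon).
\]
As $\epsilon\to0$ we have $P_\epsilon\to P$, so upper semicontinuity gives the second claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:select}}\label{app:select}

From now on, $x\lesssim y$ means $x\le C\lambda^Cy$. Put $\Delta=\ell/n$ and $\alpha_n=n^{3\eta-v/2}$. By \eqref{tuning},
\begin{equation}\label{sizes}
H\asymp k^2\asymp n^{2\eta},\quad H\Delta=n^{-1/2},\quad N\Delta\to1,\quad
\ell^{-1}=H^2\Delta,\quad h^2\lesssim k/\ell,\quad \alpha(g)\lesssim\alpha_n.
\end{equation}

\begin{proof}
Let $s_i^2=\Var_\lambda(\xi_{i,1}(U_{[0]}))$. We show that
\begin{equation}\label{unif}
\max_{i\le\lambda}|\hat s_i^2-s_i^2|=o_p(\lambda^{-2}).
\end{equation}
The loss $(x-c)^2\wedge\lambda^2$ is $2\lambda$-Lipschitz and has total variation $2\lambda^2$. Since $\sup_{t\le\Delta}|X_t-X_0|=O_p(\sqrt\Delta)$, replacing $Y_{[0]}$ by $X_0\one+U_{[0]}$ changes the $\hat s_i^2$ by $O_p(\lambda^2\sqrt{m\Delta})$, uniformly in $i\le\lambda$. Here $m\Delta\asymp n^{-5\eta}$. The shift $X_0$ is absorbed by $c$.

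The remaining error is at most $2\lambda^2$ times the Kolmogorov distance between the empirical and the true law of the $\xi_{i,l}(U_{[0]})$. Each empirical frequency has variance at most $k^{-1}+\alpha(g)\le C/k$. Using the open and closed half-lines at $q$ equally spaced quantiles, the expected distance is at most $1/q+Cq/\sqrt k$. Taking $q=\lceil k^{1/4}\rceil$ and summing over $i\le\lambda$ proves \eqref{unif}.

Eventually $\lambda\le\log^2m$, so \eqref{dict} and \eqref{unif} give
\begin{equation}\label{sup}
\hat\sigma_*\le s+o_p(1)\qquad\text{for every }s>\sigma_*.
\end{equation}
Conversely, $s_i^2\ge R_m(\tau)$ for all $i$ once $\lambda\ge\tau$. Hence $\hat\sigma_*\ge\sigma_*-o_p(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We call a quantity \emph{negligible} if it is $O_p(n^{-1/4-\delta})$ for some $\delta>0$. Let $t_j=(j+1)\Delta$ and $I_j=(t_{j-1},t_j]$, and put
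\[
\mathcal U_j=\sigma\bigl(U_i:i\le(j+1)\ell-g\bigr),\qquad
\G_j=\F_{t_j}\vee\mathcal U_j,\qquad d_j=\int_{I_j}\sigma_t\dd W_t.
\]
Then $\bar Y_j$ is $\G_j$-measurable, and $\hi$ and $\hat\sigma_*$ are $\G_0$-measurable. We call bandwidths $(\theta_b)$ \emph{admissible} if $\theta_b\in[\lambda^{-2},\lambda^2]$ and $\theta_b$ is $\G_{\min B_b-1}$-measurable. For large $n$, both $\theta_b=1$ and the bandwidths in \eqref{estimator} are admissible. The theorem follows from five lemmas.

\subsection{The pre-averaged noise}

For $i\le\lambda$ with $s_i^2\le\lambda$, apply Lemma~\ref{lem:huber} with $\tau=\lambda$ to the $\xi_{i,l}(U_{[1]})$, and denote the resulting center by $\sqrt m\,c_i$. For the other $i$, put $c_i=0$. Let $\bar e$ and $\omega_n^2/\ell$ be the mean and variance of $\psi_h(\Phi_i(U_{[1]})-c_i)$, computed for fixed $i$ and then evaluated at $i=\hi$. Call block $j\ge1$ \emph{bad} if $|\Phi_\hi(U_{[j]})-c_\hi|>h$.

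\begin{lemma}\label{lem:noise}
The number of bad blocks is $O_p(\lambda^CN\alpha_n)$. Moreover, $\kappa_n:=\omega_n/\hat\sigma_*\le1+o_p(1)$ and $\omega_n\Pto\sigma_*$.
\end{lemma}

\begin{proof}
By \eqref{unif} and \eqref{sup}, $s_\hi^2\le\lambda$ with probability tending to one. For each $i\le\lambda$ with $s_i^2\le\lambda$, Lemma~\ref{lem:huber} with a fixed $q\ge1/\eta$ gives $\PP(|\Phi_i(U_{[j]})-c_i|>h)\lesssim\alpha_n$. Summing over $i$ and $j$ proves the first claim.

On $\{s_\hi^2\le\lambda\}$, the same lemma gives
\[
\omega_n^2\le\frac\ell{km}\bigl[(1+C\lambda^{-1/2})s_\hi^2+C\lambda^Ck\alpha_n\bigr].
\]
This is at most $(1+o_p(1))\hat\sigma_*^2$ by \eqref{unif}, because $\ell/(km)\to1$ and $\hat\sigma_*^2\ge1/\lambda$. Since $\Phi_i$ minus a constant is equivariant, on the same event we have $R_\ell(\tau)\le\omega_n^2+C\lambda^C\tau^2\alpha_n$. Together with Proposition~\ref{prop:select}, these bounds give $\omega_n\Pto\sigma_*$.
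\end{proof}

The price moves within a block, and $\Phi_\hi$ is nonlinear. To describe the interaction, put $X^c=X-J$, let $x_j$ be the vector of the $X^c_{i/n}-X^c_{t_j}$ over block $j$, and define
\[
e_j=\psi_h\bigl(\Phi_\hi(U_{[j]})-c_\hi\bigr),\qquad \rho_j=\Phi_\hi(U_{[j]}+x_j)-\Phi_\hi(U_{[j]}).
\]
Let $\bar\rho(x)$ be $\E[\Phi_i(U_{[1]}+x)-\Phi_i(U_{[1]})]$ evaluated at $i=\hi$. This function is $\lambda$-Lipschitz and vanishes at $0$. Set
\[
\varepsilon'_j=e_j-\E[e_j|\G_{j-1}],\quad \varepsilon''_j=\rho_j-\E[\rho_j|\G_{j-1}],\quad
\varepsilon_j=\varepsilon'_j+\varepsilon''_j,\quad \beta_j=\E[\bar\rho(x_j)|\G_{j-1}].
\]
By the Burkholder--Davis--Gundy inequality, the oscillation of $X^c$ on $I_j$ has conditional $q$-th moment at most $C_q\Delta^{q/2}$. In particular, its maximum over $j$ is $o_p(h/\lambda)$. Since $|\rho_j|\le\lambda|x_j|_\infty$ and the noise is independent of $\F_1$,
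\begin{equation}\label{eps}
|\varepsilon'_j|\le2h,\qquad \E[\varepsilon'_j|\F_1\vee\mathcal U_{j-1}]=0,\qquad \E[(\varepsilon''_j)^2|\G_{j-1}]\lesssim\Delta.
\end{equation}

Now condition on $\F_1\vee\mathcal U_{j-1}$, apply \eqref{mix} with $i$ and $x_j$ held fixed, and sum over $i\le\lambda$. This gives
\begin{gather}
e_j+\rho_j=\bar e+\varepsilon_j+\beta_j+\upsilon_j,\qquad |\upsilon_j|\le Ch,\quad \E|\upsilon_j|\lesssim h\alpha_n,\label{doob}\\
\bigl\|\E[(\varepsilon'_j)^2|\G_{j-1}]-\omega_n^2/\ell\bigr\|_2\lesssim h^2\sqrt{\alpha_n}.\label{condvar}
\end{gather}
For \eqref{condvar}, note that the variable inside the norm is bounded by $h^2$ and has $L^1$ norm $\lesssim h^2\alpha_n$.

The bias $\beta_j$ varies slowly: for any deterministic indices $j_0<j_1<\cdots$,
\begin{equation}\label{beta}
\E\sum_l(\beta_{j_l}-\beta_{j_{l-1}})^2\lesssim\Delta.
\end{equation}
To see this, define $x_j^W$ like $x_j$ with $W$ in place of $X^c$, and let $\Lambda(s)=\E[\bar\rho(sx_j^W)|\G_{j-1}]$. The function $\Lambda$ does not depend on $j$ and is $C\lambda\sqrt\Delta$-Lipschitz. By Doob's inequality and \eqref{loc},
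\[
\E\bigl(\beta_j-\Lambda(\sigma_{t_{j-1}})\bigr)^2\le\lambda^2\E|x_j-\sigma_{t_{j-1}}x_j^W|_\infty^2
\lesssim\Delta\bigl(\Delta+F(t_j)-F(t_{j-1})\bigr).
\]
Summing these errors, and applying \eqref{loc} to the increments of $\Lambda(\sigma)$, proves \eqref{beta}.

\subsection{Martingale approximation}

Put $\mu_j=\int_{I_j}a_t\dd t+\beta_j-\beta_{j-1}$ and $\tilde d_j=d_j+\mu_j$. By \eqref{beta}, $\E\sum_j\mu_j^2\lesssim\Delta$. On a bin $\{p,\dots,p'\}$, define
\[
\tilde D_j=\tilde d_j+\varepsilon_j-\varepsilon_{j-1},
\]
with the convention that $\varepsilon_{p-1}$ is read as $0$ in all formulas for this bin. Let $\tilde Q_b$ be $Q_b$ computed from the $\tilde D_j$.

\begin{lemma}\label{lem:remove}
For admissible bandwidths, $\sum_b|Q_b(\theta_b)-\tilde Q_b(\theta_b)|$ is negligible.
\end{lemma}

\begin{proof}
Let $D_j^*=X^c_{t_j}-X^c_{t_{j-1}}+(e_j+\rho_j)-(e_{j-1}+\rho_{j-1})$. With probability tending to one, $|D_j^*|\le3h$ for all $j$. On this event $|D_j-D_j^*|\le6h$. If in addition blocks $j-1$ and $j$ are not bad, equivariance and the Lipschitz property give
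\[
|D_j-D_j^*|\le2\lambda\sum_{s\in I_{j-1}\cup I_j}|J_s-J_{s-}|.
\]
By \eqref{doob}, $D_j^*-\tilde D_j=\upsilon_j-\upsilon_{j-1}$, apart from one further term in each bin, uniformly of size $O_p(h)$. Using Lemma~\ref{lem:noise} and $h\wedge x\le h^{1-r}x^r$, we obtain
\[
\sum_j|D_j-\tilde D_j|=O_p\bigl(\lambda^C(Nh\alpha_n+h^{1-r})\bigr),\qquad \max_j\bigl(|D_j|+|\tilde D_j|\bigr)=O_p(h).
\]
The matrices of the quadratic forms have row sums at most $C\lambda^2H$. Up to powers of $\lambda$, the total error is therefore of order
\[
HNh^2\alpha_n+Hh^{2-r}\lesssim n^{10\eta-v/2}+n^{5\eta-(2-r)/4}.
\]
Both exponents are below $-1/4$ by \eqref{eta}.
\end{proof}

On the bin $B_b=\{p,\dots,p'\}$, let $L=\theta_bH$ and $w_u=K(u/L)$ for $u\ge0$. Put $w'_0=0$ and, for $u\ge1$, $w'_u=w_u-w_{u-1}$ and $w''_u=w'_u-w'_{u-1}$. We have $K'(0)=0$, and the integrals of $K^2$, $(K')^2$ and $(K'')^2$ over $(0,\infty)$ are $5/4$, $1/4$ and $1/4$. Hence
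\begin{equation}\label{weights}
\begin{gathered}
|w_u|+L|w'_u|+L^2|w''_u|\le Ce^{-u/(2L)},\\
\Bigl(L^{-1}\sum w_u^2,\ L\sum(w'_u)^2,\ L^3\sum(w''_u)^2\Bigr)=\Bigl(\frac54,\frac14,\frac14\Bigr)+O(L^{-1}).
\end{gathered}
\end{equation}
Define the $\G_{j-1}$-measurable variables
\[
A_j=\sum_{i=p}^{j-1}\bigl(w_{j-1-i}\,d_i+w'_{j-1-i}\,\varepsilon'_i\bigr),\qquad
G_j=-\sum_{i=p}^{j-1}\bigl(w'_{j-i}\,d_i+w''_{j-i}\,\varepsilon'_i\bigr).
\]
Define $\tilde A_j$ and $\tilde G_j$ in the same way, with $(\tilde d_i,\varepsilon_i)$ in place of $(d_i,\varepsilon'_i)$. Within a bin,
\begin{equation}\label{rec}
A_{j+1}=A_j+d_j-G_j,\qquad \tilde A_{j+1}=\tilde A_j+\tilde d_j-\tilde G_j.
\end{equation}
The variables $\zeta_j=2n^{1/4}(d_jA_j+\varepsilon'_jG_j)$ are martingale differences. Let $\mathsf A_n(t)=n^{1/4}A_j$ on $I_j$ for $2\le j\le N$, and $\mathsf A_n(t)=0$ elsewhere. Burkholder's inequality, \eqref{sizes}, \eqref{eps} and \eqref{weights} give
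\begin{equation}\label{moments}
\|A_j\|_4^2\lesssim kn^{-1/2},\qquad \|G_j\|_4^2\lesssim kn^{-1/2}H^{-2},\qquad \|\zeta_j\|_4^2\lesssim k^2\Delta.
\end{equation}
We write $\int_{B_b}$ for the integral over $\bigcup_{j\in B_b}I_j$.

\begin{lemma}\label{lem:mart}
For admissible bandwidths, the following sum is negligible:
\[
\sum_b\Bigl|Q_b(\theta_b)-\int_{B_b}\sigma_t^2\dd t-n^{-1/4}\sum_{j\in B_b}\zeta_j-2n^{-1/4}\int_{B_b}a_t\mathsf A_n(t)\dd t\Bigr|.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:remove}, we may work with $\tilde Q_b$. The bounds below are uniform over the $\lambda$ bins. Summation by parts gives $\sum_{i=p}^{j-1}w_{j-1-i}\tilde D_i=\tilde A_j+\varepsilon_{j-1}$. Therefore, by \eqref{rec},
\begin{align}
\tilde Q_b(\theta_b)&=\sum_{j=p}^{p'}\bigl[(\tilde A_j+\tilde d_j+\varepsilon_j)^2-(\tilde A_j+\varepsilon_{j-1})^2\bigr]\notag\\
&=\sum_{j=p}^{p'}\bigl[\tilde d_j^2+2\tilde d_j\tilde A_j+2\varepsilon_j\tilde G_j\bigr]+\varepsilon_{p'}^2+2\varepsilon_{p'}\tilde A_{p'+1}.\label{identity}
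\end{align}

\emph{(i) End terms and squares.} The two end terms are $O_p(\lambda^2Hh^2)$, and $Hh^2\lesssim n^{5\eta-1/2}$. Next, $\sum d_j^2-\int_{B_b}\sigma_t^2\dd t$ has $L^2$ norm $O(\sqrt\Delta)$. By the Cauchy--Schwarz inequality, $\sum(\tilde d_j^2-d_j^2)$ has $L^1$ norm $\lesssim\sqrt\Delta\asymp n^{-1/4-\eta}$.

\emph{(ii) Removing the tildes.} Young's convolution inequality, \eqref{eps} and \eqref{weights} give
\[
\E\sum(\tilde A_j-A_j)^2\lesssim H^2\Delta+1\lesssim1,\qquad
\E\sum(\tilde G_j-G_j)^2\lesssim\Delta+H^{-2}\lesssim H^{-2}.
\]
With \eqref{moments}, it follows that $\E\sum\tilde G_j^2\lesssim1$. The martingales $\sum d_j(\tilde A_j-A_j)$ and $\sum\varepsilon''_j\tilde G_j$ thus have second moments $\lesssim\Delta$. The martingale $\sum\varepsilon'_j(\tilde G_j-G_j)$ has second moment $\lesssim h^2H^{-2}\lesssim n^{-1/2-\eta}$. Finally, $\E|\sum\mu_j(\tilde A_j-A_j)|\lesssim\sqrt\Delta$.

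\emph{(iii) The nonlinear bias.} The only remaining error in \eqref{identity} is $2\sum(\beta_j-\beta_{j-1})A_j$. Cut the bin into stretches of length $u=\lceil k^{4/3}\rceil$, the last possibly shorter. Let $j^*$ be the first index of the stretch that contains $j$. By \eqref{rec} and \eqref{moments},
\[
\|A_j-A_{j^*}\|_2^2\lesssim u\Delta+u^2kn^{-1/2}H^{-2}\lesssim n^{-1/2}k^{-1/3}.
\]
So \eqref{beta} gives $\E|\sum(\beta_j-\beta_{j-1})(A_j-A_{j^*})|\lesssim n^{-1/4}k^{-1/6}$. The sum $\sum(\beta_j-\beta_{j-1})A_{j^*}$ telescopes within each stretch. By \eqref{beta} and \eqref{moments}, its $L^1$ norm is
\[
\lesssim\bigl(\Delta\cdot(N/u)\cdot kn^{-1/2}\bigr)^{1/2}\lesssim n^{-1/4}k^{-1/6}.
\]
All these errors are negligible.
\end{proof}

\subsection{The conditional variance}

Let $M_j=\sum_{i=2}^j\zeta_i$ and $V_j=\sum_{i=2}^j\E[\zeta_i^2|\G_{i-1}]$. We regard $\theta_b$ and $\hat c_b$ as step functions $\theta(t)$ and $\hat c(t)$ on $[0,1]$, extending the first and last bins to the endpoints.

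\begin{lemma}\label{lem:var}
For admissible bandwidths, $\int_0^t\mathsf A_n\dd s\Pto0$ for every $t$, and
\begin{align*}
V_N&=\int_0^1\Bigl(5\theta\sigma_t^4+\frac{2\omega_n^2\sigma_t^2}\theta+\frac{\omega_n^4}{\theta^3}\Bigr)\dd t+o_p(1),\\
\int_0^1\mathsf A_n^2\dd t&=\int_0^1\Bigl(\frac{5\theta\sigma_t^2}4+\frac{\omega_n^2}{4\theta}\Bigr)\dd t+o_p(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $\bar u=\lceil\lambda^4H\rceil$. By \eqref{weights}, we may keep only the terms $i\ge j-\bar u$ in $A_j$ and $G_j$; the $L^4$ error decays faster than any power of $n$. By \eqref{moments}, we may also discard the first $\bar u+1$ indices of each bin. The truncated $A_j$ are uncorrelated at lags above $\bar u$. Hence $\E(\int_0^t\mathsf A_n\dd s)^2\lesssim k\bar u\Delta\to0$.

Put $\bar\sigma_j=\sigma_{t_{j-\bar u-1}}$ and $F_j=F(t_j)-F(t_{j-\bar u-1})$. For $j-\bar u\le i\le j$, \eqref{loc} gives
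\begin{equation}\label{freeze}
\bigl\|\E[d_i^2|\G_{i-1}]-\Delta\bar\sigma_j^2\bigr\|_2\le C\Delta\sqrt{F_j},
\qquad\text{and}\qquad \Delta\sum_j\sqrt{F_j}\le C\sqrt{\bar u\Delta}.
\end{equation}
Also, $\E[d_i\varepsilon'_i|\G_{i-1}]=0$ by \eqref{eps}. By \eqref{condvar}, \eqref{moments} and \eqref{freeze}, we may therefore replace $\E[\zeta_j^2|\G_{j-1}]$ by
\[
\chi_j=4\sqrt n\bigl(\Delta\bar\sigma_j^2A_j^2+\ell^{-1}\omega_n^2G_j^2\bigr).
\]
The total $L^1$ error is $\lesssim k^2(\sqrt{\bar u\Delta}+\sqrt{\alpha_n})$, which tends to zero polynomially by \eqref{eta}.

The variables $\chi_j-\E[\chi_j|\G_{j-\bar u-1}]$ are uncorrelated at lags above $\bar u$. Their sum thus has second moment $\lesssim\bar uNk^4\Delta^2\to0$. To compute $\E[\chi_j|\G_{j-\bar u-1}]$, we use the orthogonality of martingale differences and apply \eqref{condvar} and \eqref{freeze} again, with the same total error. This replaces $A_j^2$ and $G_j^2$ by
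\begin{align*}
\Delta\bar\sigma_j^2\sum w_u^2+\frac{\omega_n^2}\ell\sum(w'_u)^2
&=\frac{1+O(L^{-1})}{4\sqrt n}\Bigl(5\theta_b\bar\sigma_j^2+\frac{\omega_n^2}{\theta_b}\Bigr),\\
\Delta\bar\sigma_j^2\sum(w'_u)^2+\frac{\omega_n^2}\ell\sum(w''_u)^2
&=\frac{1+O(L^{-1})}{4\sqrt n\,H^2}\Bigl(\frac{\bar\sigma_j^2}{\theta_b}+\frac{\omega_n^2}{\theta_b^3}\Bigr),
\end{align*}
respectively. Insert these into $\chi_j$ and use $\ell^{-1}=H^2\Delta$ and $\omega_n=O_p(1)$. We get a Riemann sum for the stated integral, and by \eqref{loc} its error is $O_p(\lambda^C\sqrt{\bar u\Delta})$. The same argument with $\chi_j=\sqrt n\,\Delta A_j^2$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:band}
For the bandwidths in \eqref{estimator}, $\widehat\Gamma_n\Pto\Gamma$ and
\begin{gather}
V_N=\hat\sigma_*(5+2\kappa_n^2+\kappa_n^4)\int_0^1|\sigma_t|^3\dd t+o_p(1),\qquad
n^{1/4}(\widehat\IV_n-\IV)=M_N+o_p(1),\label{final}\\
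\int_0^1\mathsf A_n^2\dd t=O_p(1),\qquad \sup_t\Bigl|\int_0^t\mathsf A_n\dd s\Bigr|\Pto0.\label{weak}
\end{gather}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mart} with $\theta_b=1$ and \eqref{moments} give $\max_b|Q_b(1)-\int_{B_b}\sigma_t^2\dd t|=o_p(\lambda^{-2})$. So $\max_b\hat c_b=O_p(1)$. Moreover, $\int_0^1(\hat c-\sigma^2)^2\dd t=O_p(1/\lambda)$: the first bin, the lower cut-off $\lambda^{-1/2}$ and, by \eqref{loc}, the variation of $\sigma$ over adjacent bins each contribute at most this order. Since $\hat c\ge\lambda^{-1/2}$,
\[
\int_0^1|\hat c-\sigma^2|\,\hat c^{-1/2}\dd t=O_p(\lambda^{-1/4}).
\]
It follows that the integrals of $\sigma^4\hat c^{-1/2}$, $\sigma^2\hat c^{1/2}$ and $\hat c^{3/2}$ all equal $\int_0^1|\sigma_t|^3\dd t+o_p(1)$, and that $\int_0^1\sigma^2\hat c^{-1/2}\dd t=O_p(1)$. With Proposition~\ref{prop:select} and Lemma~\ref{lem:var}, this proves the claims on $\widehat\Gamma_n$, $V_N$ and $\int\mathsf A_n^2$. The last of these bounds gives equicontinuity of $t\mapsto\int_0^t\mathsf A_n$, which completes \eqref{weak}.

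Approximation by step functions shows that \eqref{weak} implies
\begin{equation}\label{weak2}
\int_0^1\mathsf A_n(t)\phi_t\dd t\Pto0\quad\text{for every measurable process $\phi$ with paths in }L^2[0,1].
\end{equation}
Take $\phi=a$ and apply Lemma~\ref{lem:mart}. Since the bins cover $[0,1]$ up to a set of length $O(\Delta)$, the second part of \eqref{final} follows.
\end{proof}

\subsection{Stable convergence}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Lemma~\ref{lem:noise} and \eqref{final}, $V_N\Pto\Gamma$. Indeed, $\kappa_n\Pto1$ if $\sigma_*>0$; otherwise $\hat\sigma_*\Pto0$ and $\kappa_n=O_p(1)$.

Let $\Xi$ be $\F_1$-measurable, and let $\Xi'$ be a function of finitely many $U_i$, both bounded by $1$. For large $n$, $\Xi'$ is $\G_0$-measurable. Such products span a dense subspace of $L^1(\F_1\vee\sigma(U))$, and all our variables are measurable with respect to this $\sigma$-field. It therefore suffices to prove that
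\begin{equation}\label{cf}
\E\bigl[\Xi\Xi'\bigl(e^{\mathrm iuM_N}-e^{-u^2\Gamma/2}\bigr)\bigr]\to0,\qquad u\in\R.
\end{equation}

Fix $c>0$. Set $\zeta_j$ and $\mathsf A_n$ to zero from the first $j$ for which $V_j>c$ or $\int_0^{t_j}\mathsf A_n^2\dd t>c$. This stopping is predictable, and it preserves \eqref{weak}, hence \eqref{weak2}. For the stopped processes, $\mathcal E_j=\exp(\mathrm iuM_j+u^2V_j/2)$ is bounded. By \eqref{moments}, $\sum\E(|\zeta_j|^3+\zeta_j^4)\to0$. In particular, the martingale $\sum\mathcal E_{j-1}(\zeta_j^2-\E[\zeta_j^2|\G_{j-1}])$ tends to zero in $L^2$. A Taylor expansion then gives
\[
\E\Bigl|\mathcal E_N-1-\mathrm iu\sum_j\mathcal E_{j-1}\zeta_j\Bigr|\to0.
\]

Let $\int_0^1\phi_t\dd W_t$ be the $L^2$ projection of $\Xi$ onto the stochastic integrals with respect to $W$. Then $\E[\Xi d_j|\G_{j-1}]=\E[\int_{I_j}\sigma_t\phi_t\dd t|\G_{j-1}]$, while $\E[\Xi\varepsilon'_j|\G_{j-1}]=0$ by \eqref{eps}. Writing $\mathcal E(t)=\mathcal E_{j-1}$ on $I_j$, extended constantly at both ends, we get
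\begin{equation}\label{cross}
\E\Bigl[\Xi\Xi'\sum_j\mathcal E_{j-1}\zeta_j\Bigr]=2\E\Bigl[\Xi'\int_0^1\mathcal E(t)\mathsf A_n(t)\sigma_t\phi_t\dd t\Bigr].
\end{equation}
For $i<j$ we have $\E|\mathcal E_j-\mathcal E_i|^2\le C\,\E(V_j-V_i)$. Hence $\int_0^1\E|\mathcal E(t)-\mathcal E(\lfloor qt\rfloor/q)|^2\dd t\le C/q$ for every integer $q$. Since $\mathcal E$ and $\int\mathsf A_n^2$ are bounded and $\E\int\phi^2<\infty$, replacing $\mathcal E(t)$ by $\mathcal E(\lfloor qt\rfloor/q)$ in \eqref{cross} causes an error that tends to zero as $q\to\infty$, uniformly in $n$. For fixed $q$, the resulting expression tends to zero by \eqref{weak2} and dominated convergence. Thus $\E[\Xi\Xi'(\mathcal E_N-1)]\to0$.

Apply this with $\Xi e^{-u^2\Gamma/2}$ in place of $\Xi$. For the stopped process, $e^{u^2(V_N-\Gamma)/2}$ is bounded and at most $1+o_p(1)$, and it equals $1+o_p(1)$ when no stopping occurs. So the upper limit of the modulus in \eqref{cf} is at most twice that of the probability of stopping. This tends to zero as $c\to\infty$, by Lemma~\ref{lem:band}. The theorem now follows from \eqref{final}.
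\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}[Proof of \eqref{lower}]
\emph{(i) A nearby noise law.} Fix $\epsilon>0$ and $p\in(0,1)$. Cut each edge of $\mathbb Z$ independently with probability $p$. On each resulting segment, use an independent copy of $U$, and add $\epsilon Z_i$ at every site. Call the resulting stationary sequence $U'$ and its law $P'$.

Let $E$ and $E'$ be events determined by $(U'_j)_{j\le0}$ and $(U'_j)_{j\ge i}$. Given the cuts, their covariance is at most $\alpha(i)$ in absolute value, since at most one segment meets both index sets. By stationarity of $U$, their conditional probabilities depend on disjoint sets of edges, and so are independent. Hence $P'\in\mathcal P$. For small $\epsilon$ and $p$, we also have $d(P',P)\le\delta$.

Let $\iota(i)=\I_q(\epsilon)/q$, where $q$ is the length of the segment that contains $i$. This sequence is bounded, stationary and ergodic. Define $\omega$ by $\omega^{-2}=\E\iota(0)$. As $p\to0$, the length $q$ tends to infinity in probability, so Proposition~\ref{prop:fisher} gives
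\begin{equation}\label{omega}
\liminf_{p\to0}\omega\ge\sigma_*(P).
\end{equation}

\emph{(ii) A parametric submodel.} Fix $A>0$ and $\varphi\in C_c^\infty(0,1)$ with $\int\varphi>0$. Take the noise law $P'$ and the squared volatility $\sigma_t^2+\vartheta n^{-1/4}\varphi(t)$, for $|\vartheta|\le A$. For large $n$ this family lies in $\mathcal N_\delta$.

We reveal the cuts. We also reveal the noise at those sites outside $\{1,\dots,n\}$ that belong to segments meeting $\{0,\dots,n\}$. The observation is then
\[
Y=U'+\sum_{j=1}^n\sqrt{c_j}\,\xi_j\one_{[j,n]},
\]
where the $\xi_j$ are i.i.d.\ standard normal and $c_j$ is the variance of the $j$-th efficient return. Its derivative in $\vartheta$ is $\dot c_j=n^{-1/4}\int_{(j-1)/n}^{j/n}\varphi$. We argue given the cuts, on the event $\Omega_n$ that all these segments have length at most $n^{1/8}$. Note that $\PP(\Omega_n)\to1$.

By the heat equation, the density $f_\vartheta$ of $Y$ satisfies
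\begin{equation}\label{heat}
\partial_\vartheta f_\vartheta=\frac12\sum_j\dot c_j\,\partial^2_{\one_{[j,n]}}f_\vartheta.
\end{equation}
Only indices with $\dot c_j\ne0$ matter, and for these $j/n$ stays away from $0$ and $1$.

\emph{(iii) Splitting the score.} We divide each direction $\one_{[j,n]}$ between noise and price. Let $L_j=\omega\sqrt n/\sigma_{j/n}$ and
\[
z''_j(i)=\tfrac12\operatorname{sgn}\bigl(i-j+\tfrac12\bigr)e^{-|i-j+1/2|/L_j}\,1_{\{1\le i\le n\}},\qquad y_j=\one_{[j,n]}-z''_j.
\]
For $1\le i\le n$, put $z'_j(i)=(y_j(i)-y_j(i-1))/\sqrt{c_i}$. Shifting $(\xi,U')$ by $z_j=(z'_j,z''_j)$ shifts $Y$ by $\one_{[j,n]}$. Uniformly in $i$, $j$ and $\vartheta$,
\begin{equation}\label{zprime}
z'_j(i)=(1+o(1))\frac{\sqrt n}{2L_j\sigma_{i/n}}e^{-|i-j|/L_j}\quad(i\ge2),\qquad |z'_j(1)|\le C\sqrt n\,e^{-j/L_j}.
\end{equation}

Let $\mathsf q$ be the joint density of $(\xi,U')$. Integration by parts against test functions of $Y$ shows that
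\[
\bigl(\partial^2_{\one_{[j,n]}}f_\vartheta/f_\vartheta\bigr)(Y)=\E\bigl[\partial^2_{z_j}\mathsf q/\mathsf q\,\big|\,Y\bigr].
\]
By \eqref{heat} and Jensen's inequality, the Fisher information about $\vartheta$ satisfies
\[
\I^{(n)}(\vartheta)\le\tfrac14\E\bigl(\operatorname{tr}(\mathsf B\nabla^2\mathsf q)/\mathsf q\bigr)^2,\qquad \mathsf B=\sum_j\dot c_jz_jz_j^\top.
\]

The density $\mathsf q$ factorizes over independent groups $\gamma$, namely the vector $\xi$ and the noise segments. Let $\mathsf q_\gamma$ be the factors and $S_\gamma=\nabla\log\mathsf q_\gamma$. Let $\mathsf J$ be the block-diagonal covariance matrix of these scores. Its $\xi$-block is the identity, and by \eqref{herm} its other blocks have operator norm at most $\epsilon^{-2}$. We have
\[
\frac{\operatorname{tr}(\mathsf B\nabla^2\mathsf q)}{\mathsf q}
=2\sum_{\gamma<\gamma'}S_\gamma^\top\mathsf B_{\gamma\gamma'}S_{\gamma'}
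+\sum_\gamma\frac{\operatorname{tr}(\mathsf B_{\gamma\gamma}\nabla^2\mathsf q_\gamma)}{\mathsf q_\gamma}.
\]
The terms are centered and mutually orthogonal. The off-diagonal terms and the Gaussian diagonal term together have second moment at most $2\operatorname{tr}(\mathsf{BJBJ})$. By \eqref{herm}, the diagonal term of a segment has second moment at most $2\epsilon^{-4}\operatorname{tr}(\mathsf B_{\gamma\gamma}^2)$. The noise entries of $\mathsf B$ are $O(n^{-5/4}n^{1/2})$, so these last terms sum to $O(n\cdot n^{1/8}\cdot n^{-3/2})$. Thus, on $\Omega_n$,
\begin{equation}\label{info}
\I^{(n)}(\vartheta)\le\frac12\sum_{j,j'}\dot c_j\dot c_{j'}\bigl(z_j^\top\mathsf Jz_{j'}\bigr)^2+o(1).
\end{equation}

\emph{(iv) The limit of the information.} Let $j=\lceil nt\rceil$, $j'=j+\lfloor y\sqrt n\rfloor$ and $x=|y|\sigma_t/\omega$. We use
\[
\int e^{-|u|-|u-x|}\dd u=(1+x)e^{-x},\qquad
\int\operatorname{sgn}(u)\operatorname{sgn}(u-x)e^{-|u|-|u-x|}\dd u=(1-x)e^{-x}.
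\]
By \eqref{zprime}, the $\xi$-part of $n^{-1/2}z_j^\top\mathsf Jz_{j'}$ tends to $(1+x)e^{-x}/(4\omega\sigma_t)$, uniformly in $\vartheta$.

The vector $z''_j$ has total variation at most $2$ and Euclidean norm $O(n^{1/4})$. On $\Omega_n$, replacing it by its segment averages changes it by at most $2n^{1/16}$ in norm. The entries of the block of $\mathsf J$ for a segment of length $q$ sum to $\I_q(\epsilon)$. The noise part of $n^{-1/2}z_j^\top\mathsf Jz_{j'}$ is therefore
\[
n^{-1/2}\sum_i\iota(i)z''_j(i)z''_{j'}(i)+o(1).
\]
By the ergodic theorem and approximation of the weights by step functions, this tends in probability to $(1-x)e^{-x}/(4\omega\sigma_t)$. Adding the two parts,
\[
n^{-1/2}z_j^\top\mathsf Jz_{j'}\Pto\frac{e^{-|y|\sigma_t/\omega}}{2\omega\sigma_t}.
\]
On $\Omega_n$, the nonzero values of $|z''_j|$ within a segment differ by a bounded factor. Together with \eqref{zprime}, this gives $|z_j^\top\mathsf Jz_{j'}|\le C\sqrt n\,e^{-|j-j'|/(C\sqrt n)}$. Dominated convergence in \eqref{info} now yields
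\[
\limsup_n\E\Bigl[\sup_{|\vartheta|\le A}\I^{(n)}(\vartheta);\Omega_n\Bigr]
\le\frac12\int_0^1\!\!\int_\R\varphi(t)^2\frac{e^{-2|y|\sigma_t/\omega}}{4\omega^2\sigma_t^2}\dd y\dd t
=\int_0^1\frac{\varphi(t)^2}{8\omega\sigma_t^3}\dd t.
\]

\emph{(v) The risk bound.} In the submodel, the target is $\int\sigma^2+\vartheta n^{-1/4}\int\varphi$. An estimator $S_n$ defines an estimator of $\vartheta$; let $\hat\vartheta$ be its projection onto $[-A,A]$. If $c\ge4A^2(\int\varphi)^2$, the truncated loss of $S_n$ is at least $(\int\varphi)^2(\hat\vartheta-\vartheta)^2$. Apply \eqref{vt} given the cuts, and average over $\Omega_n$ using Jensen's inequality. The left-hand side of \eqref{lower} is then at least
\[
\Bigl(\int_0^1\varphi\dd t\Bigr)^2\Big/\Bigl(\int_0^1\frac{\varphi^2}{8\omega\sigma^3}\dd t+\frac{\pi^2}{A^2}\Bigr).
\]
Let $A\to\infty$ and $\varphi\to\sigma^3$ in $L^2$. The bound tends to $8\omega\int_0^1\sigma_t^3\dd t$, and \eqref{omega} gives \eqref{lower}.
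\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Fix $s>\sigma_*(P)$ and $\Gamma'>8s\int\sigma^3$. Choose $\delta$ so small that \eqref{dict} holds for all noise laws in $\mathcal N_\delta$ and that $8s\int(\sigma+\delta)^3<\Gamma'$. Consider any sequence $(\sigma^{(n)},P_n)$ in $\mathcal N_\delta$.

Here $a=J=0$. The proofs of \eqref{unif}, \eqref{sup}, the bound $\kappa_n\le1+o_p(1)$ and \eqref{final} then involve the model only through $(C_0,v)$, the numbers $(i,\bar m,s)$ in \eqref{dict}, and bounds on the volatility and on $F$. They therefore remain valid along the sequence. Consequently,
\[
n^{1/4}\Bigl(\widehat\IV_n-\int_0^1(\sigma_t^{(n)})^2\dd t\Bigr)=M_N+o_p(1),\qquad \PP(V_N>\Gamma')\to0.
\]
Stop $M$ just before $V$ exceeds $\Gamma'$. The stopped martingale has second moment at most $\Gamma'$, and it equals $M_N$ with probability tending to one. Since the sequence was arbitrary, $\limsup_n\mathcal R_n(\widehat\IV_n;\delta,c)\le\Gamma'$ for every $c$. As $\Gamma'$ can be taken arbitrarily close to $\Gamma$, this and \eqref{lower} prove \eqref{upper}.
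\end{proof}

\end{document}
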